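\documentclass{article}

\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage{cite}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\bPr}[1]{\mathrm{Pr}\left(#1\right)}
\newcommand{\bEE}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\ed}{\stackrel{\mathrm{def}}{=}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{A Short Proof of the Sample Complexity Bound for\\
Support Recovery from Gaussian Linear Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ vectors in $\mR^{d}$ that share a support of size $k$, each seen
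through $m$ noisy Gaussian linear measurements. Ramesh, Murthy and Tyagi showed
that, when $m\ge 2\log(d/\delta)$, the support can be found with probability
$1-\delta$ from $O(\max\{k/m,k^{2}/m^{2}\}\log(d/\delta))$ samples, with the
dependence on noise and dynamic range suppressed. Their proof rests on
concentration bounds for heavy-tailed sums. We give a proof of about one page
that needs no such bounds. Once each observation is scaled to unit length,
Pythagoras' theorem gives the exact Laplace transform of its squared correlation
with a column of the measurement matrix. One application of Markov's inequality
and a union bound then yield the full theorem. The argument has explicit
constants and works for every $m\ge 2$, even when $k$ is unknown.
\end{abstract}

\section{Introduction}\label{sec:introduction}
In its most basic form, support recovery asks for the positions of the $k$
nonzero entries of a vector $x\in\mR^{d}$, given a matrix
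$\Phi\in\mR^{m\times d}$ and a noisy observation $Y=\Phi x+W$. For Gaussian
$\Phi$, with the signal to noise ratio and the dynamic range of $x$ held fixed,
the number of measurements required is of order $k\log(d-k)$
\cite{Wainwright,FRG}. Fletcher, Rangan and Goyal \cite{FRG} showed that this
order is achieved simply by selecting the $k$ columns of $\Phi$ that are most
correlated with $Y$.

With several samples $x_{1},\ldots,x_{n}$ on the same support, each measured by
its own matrix, one can add up the squared correlations across samples. Baron et
al.\ \cite{Baron} showed that for Gaussian inputs this rule succeeds as
$n\to\infty$. The tradeoff between $m$ and $n$ was studied by Park, Yu and Lee
\cite{Park} when $m$ is at least of order $k$. For the measurement-constrained
regime $m<k$, Ramesh, Murthy and Tyagi \cite{RMT19} proved that order
$(k^{2}/m^{2})\log(k(d-k))$ samples are necessary and sufficient under a
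subgaussian prior, provided $(\log k)^{2}\le m<k/2$. In \cite{RMT21} they
extended the upper bound to worst-case deterministic inputs, assuming
$m\ge 2\log(d/\delta)$, where $\delta$ is the error probability. Their bound is
linear in $k/m$ when $m\ge k$ and quadratic when $m<k$.

The proof in \cite{RMT21}, which is the only one we know of, has to deal with
the heavy tails of the squared correlations. It first conditions on columns of
the measurement matrices and applies noncentral chi-square tail bounds. This
leads to a condition on the fourth powers, the sixth powers and the maximum of
the column norms. A second round of concentration arguments, based on
Rosenthal's inequality, shows that the condition is likely to hold.

Here we avoid both rounds by scaling each observation to unit length before
correlating. The squared correlation is then the squared length of the
projection of a column onto a line. The column itself and its component
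orthogonal to that line both have scaled central chi-square squared lengths. As
a result, the Laplace transform that we need is a ratio of two chi-square
transforms. The theorem of \cite{RMT21} follows in a few lines, and its
hypothesis on $m$ weakens to $m\ge 2$.

The ingredients have earlier sources. The normalized correlation, and the idea
of analyzing it by regressing the column on the observation, appear in the work
of Joseph and Barron \cite{JB} on sparse superposition codes; see also
\cite[Lemma 3.1]{VTB}. Splitting a Gaussian sum of squares into independent
parts is classical \cite{Cochran}, and dividing the transforms is the textbook
way to find the law of the sample variance. Rahnama Rad \cite{Rad} applied a
Chernoff bound to the difference of two scores in his analysis of exhaustive
search for a single sample. Our contribution is to combine these ideas into a
proof of the multiple sample bound. No result from these papers is assumed.

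\textit{Notation.} We write $[d]=\{1,\ldots,d\}$, $x_{iu}$ for entry $u$ of
$x_{i}$, and $\Phi_{iu}$ for column $u$ of $\Phi_{i}$. Norms are Euclidean and
logarithms are natural. The chi-square law with $\ell$ degrees of freedom is
denoted by $\chi_{\ell}^{2}$. Recall that for $V\sim\chi_{\ell}^{2}$,
\begin{align}\label{eq:chi}
\bEE{e^{-tV/2}}=(1+t)^{-\ell/2},\qquad t>-1.
\end{align}

\textit{Organization.} Section \ref{sec:formulation} gives the model and the
theorem, Section \ref{sec:analysis} gives the proof, and Section
\ref{sec:discussion} comments on its scope. The one lemma is proved in Appendix
\ref{app:lemma}, and the extension to unknown $k$ in Appendix \ref{app:cor}.

\section{Problem formulation and main result}\label{sec:formulation}
Fix integers $1\le k<d$, a noise level $\sigma\ge 0$ and an error probability
$\delta\in(0,1)$. The data are the pairs $(Y_{i},\Phi_{i})$, $i\in[n]$, where
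\begin{align*}
Y_{i}=\Phi_{i}x_{i}+W_{i}\in\mR^{m}.
\end{align*}
The noise vectors $W_{i}\sim\cN(0,\sigma^{2}I)$ are independent of one another
and of the matrices. We work under the two assumptions of \cite{RMT21}.

\begin{assumption}\label{as:phi}
All entries of $\Phi_{1},\ldots,\Phi_{n}\in\mR^{m\times d}$ are independent
$\cN(0,1/m)$ random variables.
\end{assumption}

\begin{assumption}\label{as:x}
The vectors $x_{1},\ldots,x_{n}\in\mR^{d}$ are deterministic and vanish outside
a set $\cS\subset[d]$ of size $k$. For $i\in[n]$ and $u\in\cS$, they satisfy
$0<x_{\min}\le|x_{iu}|\le x_{\max}$.
\end{assumption}

An estimator maps the data to a $k$-element set $\hat{\cS}\subset[d]$.

\begin{definition}
The sample complexity $n^{*}$ is the least $n$ at which some estimator achieves
$\mathrm{Pr}(\hat{\cS}\ne\cS)\le\delta$ for every support and all inputs allowed
by Assumption \ref{as:x}.
\end{definition}

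The bound is stated in terms of the two quantities
\begin{align*}
\theta\ed\frac{(m-1)\,x_{\min}^{2}}{k x_{\max}^{2}+m\sigma^{2}}
\qquad\text{and}\qquad
\rho\ed\frac{k}{m}+\frac{\sigma^{2}}{x_{\max}^{2}}.
\end{align*}

\begin{theorem}\label{thm}
Let Assumptions \ref{as:phi} and \ref{as:x} hold, and let $m\ge 2$. The support
can be recovered with probability at least $1-\delta$ whenever
\begin{align}\label{eq:n}
n\ge 16\bigg(\frac{1}{\theta}+\frac{1}{\theta^{2}}\bigg)\log\frac{d}{\delta}.
\end{align}
In particular,
\begin{align}\label{eq:rmt}
n^{*}\le\bigg\lceil 96\,\frac{x_{\max}^{4}}{x_{\min}^{4}}
\max\{\rho,\rho^{2}\}\log\frac{d}{\delta}\bigg\rceil .
\end{align}
\end{theorem}

Inequality \eqref{eq:rmt} is the bound of \cite[Theorem 1]{RMT21}, with the
constant and the rounding to an integer made explicit. The hypothesis
$m\ge 2\log(d/\delta)$ of that theorem forces $m>2\log 2>1$, so every case of it
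is covered. The proof also gives the following.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm}, if \eqref{eq:n} holds, then a thresholding
rule that uses none of $k$, $\sigma$, $x_{\min}$ and $x_{\max}$ returns $\cS$
with probability at least $1-\delta$.
\end{corollary}

\section{Analysis of the estimator}\label{sec:analysis}
The estimator of \cite{RMT21} ranks the coordinates $u$ by
$\sum_{i}(\Phi_{iu}^{\top}Y_{i})^{2}$. Off the support, each summand is
proportional to the product of a $\chi_{1}^{2}$ variable and the independent
factor $\|Y_{i}\|^{2}$, and this product is heavy-tailed. But $\|Y_{i}\|^{2}$ is
observed, and is nonzero almost surely, so we can divide it out. Define
\begin{align}\label{eq:score}
Q_{iu}\ed\frac{m\,(\Phi_{iu}^{\top}Y_{i})^{2}}{\|Y_{i}\|^{2}},
\qquad
T_{u}\ed\sum_{i=1}^{n}Q_{iu},\qquad u\in[d],
\end{align}
and let $\hat{\cS}$ consist of the $k$ coordinates with the highest scores
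$T_{u}$, with ties broken arbitrarily. Like the unnormalized estimator, this one
takes $O(nmd)$ operations.

\subsection{A pairwise bound for support recovery}
An error can occur only if $T_{v}\ge T_{u}$ for some $u\in\cS$ and
$v\notin\cS$. Hence
\begin{align}\label{eq:union}
\bPr{\hat{\cS}\ne\cS}\le\sum_{u\in\cS}\sum_{v\notin\cS}\bPr{T_{v}\ge T_{u}}.
\end{align}
Fix such a pair. Since $x_{iv}=0$, the standard Gaussian vector
$\sqrt{m}\,\Phi_{iv}$ is independent of $(Y_{i},\Phi_{iu})$. Given
$(Y_{i},\Phi_{iu})$, its inner product with the unit vector $Y_{i}/\|Y_{i}\|$ is
therefore $\cN(0,1)$. Thus
\begin{align}\label{eq:null}
Q_{iv}\sim\chi_{1}^{2},\quad\text{independently of }Q_{iu}.
\end{align}
Different samples are also independent. So for $0<t<1$, Markov's inequality and
\eqref{eq:chi} give
\begin{align}\label{eq:markov}
\bPr{T_{v}\ge T_{u}}\le\bEE{e^{t(T_{v}-T_{u})/2}}
=(1-t)^{-n/2}\prod_{i=1}^{n}\bEE{e^{-tQ_{iu}/2}}.
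\end{align}

\subsection{Evaluating the bound for the Gaussian ensemble}
The remaining expectations can be computed exactly. The following lemma is
proved in Appendix \ref{app:lemma}.

\begin{lemma}\label{lem}
Let $r_{iu}\ed x_{iu}/\sqrt{\|x_{i}\|^{2}+m\sigma^{2}}$. For every $t\ge 0$,
\begin{align*}
\bEE{e^{-tQ_{iu}/2}}
=(1+t)^{-1/2}\bigg(1-\frac{t\,r_{iu}^{2}}{1+t}\bigg)^{(m-1)/2}.
\end{align*}
\end{lemma}

For $u\in\cS$, Assumption \ref{as:x} gives $(m-1)r_{iu}^{2}\ge\theta$. We insert
the lemma into \eqref{eq:markov} and use $1+a\le e^{a}$ twice, the second time
on $1/(1-t^{2})=1+t^{2}/(1-t^{2})$. This yields
\begin{align*}
\bPr{T_{v}\ge T_{u}}
\le(1-t^{2})^{-n/2}\exp\bigg(-\frac{nt\theta}{2(1+t)}\bigg)
\le\exp\bigg(-\frac{nt}{2(1+t)}\Big(\theta-\frac{t}{1-t}\Big)\bigg).
\end{align*}
Take $t=\theta/(\theta+2)$, so that $t/(1-t)=\theta/2$ and
$t/(1+t)=\theta/(2+2\theta)$. Then, under \eqref{eq:n},
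\begin{align}\label{eq:pair}
\bPr{T_{v}\ge T_{u}}\le\exp\bigg(-\frac{n\theta^{2}}{8(1+\theta)}\bigg)
\le\frac{\delta^{2}}{d^{2}}.
\end{align}
The sum in \eqref{eq:union} has fewer than $d^{2}$ terms, so the error
probability is at most $\delta$. This is the first claim of Theorem \ref{thm}.

For the second claim, put $\kappa=x_{\max}^{2}/x_{\min}^{2}\ge 1$. Then
$1/\theta=\kappa\rho\,m/(m-1)\le 2\kappa\rho$, and so
\begin{align*}
\frac{1}{\theta}+\frac{1}{\theta^{2}}
\le 2\kappa\rho+4\kappa^{2}\rho^{2}\le 6\kappa^{2}\max\{\rho,\rho^{2}\}.
\end{align*}
Thus the integer on the right of \eqref{eq:rmt} satisfies \eqref{eq:n}, and
Theorem \ref{thm} is proved.\qed

\section{Discussion}\label{sec:discussion}
Both regimes of the upper bound come from the single exponent
$\theta^{2}/(1+\theta)$ in \eqref{eq:pair}. For noiseless inputs with equal
magnitudes, $\theta=(m-1)/k$, and the exponent passes from quadratic to linear
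in $\theta$ as $m$ passes $k$. In the linear regime, \eqref{eq:n} also improves
the factor $x_{\max}^{4}/x_{\min}^{4}$ to $x_{\max}^{2}/x_{\min}^{2}$. Corollary
\ref{cor} addresses a question from \cite[Section 4]{RMT21}, which asks for
worst-case guarantees when $m<k$ and the support size is not known.

Like Theorem 1 of \cite{RMT21}, our theorem is an upper bound on $n^{*}$. We
prove it with the normalized scores \eqref{eq:score}, and make no new claim
about the unnormalized estimator or about the lower bounds of
\cite{Park,RMT19}. The requirement $m\ge 2$ cannot be dropped for our estimator,
because for $m=1$ the term $Q_{iu}=\Phi_{iu}^{2}$ does not involve $Y_{i}$.
Finally, Lemma \ref{lem} relies on rotation invariance, and we do not know an
equally short argument for general subgaussian matrices.

\begin{appendices}

\section{}\label{app:lemma}
\begin{proof}[Proof of Lemma \ref{lem}]
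Write $r=r_{iu}$ and $Q=Q_{iu}$, and set
\begin{align*}
A=\sqrt{m}\,\Phi_{iu},\qquad
B=\frac{\sqrt{m}\,Y_{i}}{\sqrt{\|x_{i}\|^{2}+m\sigma^{2}}}.
\end{align*}
The $m$ pairs $(A_{j},B_{j})$ are independent. Each is centered and jointly
Gaussian, with unit variances and covariance $r$. Hence $G\ed A-rB$ has law
$\cN(0,(1-r^{2})I)$ and is independent of $B$.

Let $P$ be the orthogonal projection onto the line spanned by $B$. Then
$Q=\|PA\|^{2}=\|rB+PG\|^{2}$ and $(I-P)A=(I-P)G$. By Pythagoras' theorem,
\begin{align}\label{eq:pyth}
\|A\|^{2}=Q+R,\qquad\text{where } R\ed\|(I-P)G\|^{2}.
\end{align}
Given $B$, the vectors $PG$ and $(I-P)G$ are projections of an isotropic
Gaussian vector onto fixed orthogonal subspaces of dimensions $1$ and $m-1$, so
they are independent. The conditional law of $R$ given $(B,PG)$ is therefore
$(1-r^{2})\chi_{m-1}^{2}$, whatever the value of $(B,PG)$. (If $r^{2}=1$, this
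says that $R=0$.) Since $Q$ is a function of $(B,PG)$, it is independent of $R$.

We have $\|A\|^{2}\sim\chi_{m}^{2}$. Taking Laplace transforms in
\eqref{eq:pyth} and using \eqref{eq:chi}, we get
\begin{align*}
(1+t)^{-m/2}=\bEE{e^{-tQ/2}}\,\big(1+t-tr^{2}\big)^{-(m-1)/2},
\end{align*}
which rearranges to the stated identity.
\end{proof}

\section{}\label{app:cor}
\begin{proof}[Proof of Corollary \ref{cor}]
Let $\tau$ be the value that a $\chi_{n}^{2}$ variable exceeds with probability
$\delta/d$, and output $\{u\in[d]:T_{u}>\tau\}$. Take $u\in\cS$ and
$v\notin\cS$. By \eqref{eq:null} and the independence of the samples, $T_{v}$
has law $\chi_{n}^{2}$ and is independent of $T_{u}$. So $v$ is wrongly included
with probability $\delta/d$. Moreover, by \eqref{eq:pair},
\begin{align*}
\frac{\delta}{d}\,\bPr{T_{u}\le\tau}=\bPr{T_{u}\le\tau<T_{v}}
\le\bPr{T_{v}\ge T_{u}}\le\frac{\delta^{2}}{d^{2}},
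\end{align*}
so $u$ is missed with probability at most $\delta/d$. Summing over the $d$
coordinates finishes the proof.
\end{proof}

\end{appendices}

\end{document}
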